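# Does Label Noise Gradient Descent Rescue ReLU Networks in the Low SNR Regime? An Exact Learning Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

At a low signal-to-noise ratio (SNR), gradient descent (GD) fits a training set by memorizing its noise. Huang et al. (2025) proposed flipping labels at random in every step as a remedy. They analyzed a squared ReLU network with a frozen output layer, intended as a proxy for a ReLU network with both layers trained. We analyze the ReLU network itself, from random initialization and for every batch size. In sufficiently high dimension $d$, label noise GD attains exponentially small test error from a number of samples polylogarithmic in $d/\mathrm{SNR}$. The network first memorizes the noise, and then learns the signal while its training margins stay constant. When the SNR exceeds the initialization scale by a polynomial factor in the sample size, we determine this process exactly. The fraction $X$ of the margin carried by the signal asymptotically satisfies $(1-X)^5=(1-X/2)^2e^{-t/t_*}$, where $t_*$ is explicit and independent of the noise strength, dimension and width. For weak signals, the same network stays at chance if the flips are replaced by their expectation (label smoothing), or if its output layer is frozen.

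## 1 Introduction

An over-parameterized network can fit its training labels through a feature shared by many examples, or through noise particular to each one. The signal-noise model [1, 3] makes this competition explicit: one patch of the input is a signal $y\boldsymbol\mu$, and the other is Gaussian noise of variance $\sigma_p^2$ in dimension $d$. For two-layer ReLU convolutional networks trained on $n$ samples, the outcome is well understood. GD generalizes when $n\|\boldsymbol\mu\|^4\gg\sigma_p^4d$ and overfits harmfully below this threshold [9]. Training the output layer does not remove the threshold [15].

Huang et al. [8] asked whether a modification of GD with no extra cost per step can succeed at low SNR, and proposed label noise GD. Their network has a squared ReLU activation and fixed output weights. They expect it to behave like a ReLU network with both layers trained, and they list other activations and stochastic gradients as open directions. They also note that label flipping equals label smoothing in expectation, without determining whether the two generalize differently.

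The proxy leaves a real gap. A ReLU is linear wherever it is active, and for a linear activation every update of a filter lies in the span of the patch sums $y_i\boldsymbol\mu+\boldsymbol\xi_i$, whatever the labels are. It is therefore unclear how perturbing labels could separate signal from noise. We ask:

> *Does label noise rescue a standard ReLU network at low SNR, and if so, by what mechanism and at what speed?*

### 1.1 Our contributions

Let $p$ be the flipping probability, $\eta$ the learning rate and $B$ the batch size. Define
$$t_*=\frac{B}{p(1-p)\,\eta^2\|\boldsymbol\mu\|^2}.$$

**Theorem 1.1 (Informal).** *Consider a two-layer ReLU convolutional network in high dimension, with a weak signal and as few as $\mathrm{polylog}(d/\mathrm{SNR})$ samples. With high probability:*

1. *Standard GD, label smoothing, and label noise GD with a frozen output layer all have test error $1/2+o(1)$ throughout training.*
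2. *Label noise GD on both layers has exponentially small test error before time $t_*$.*
3. *If the signal is not too small relative to the initialization, its share $X$ of the training margin follows $(1-X)^5=(1-X/2)^2e^{-t/t_*}$, up to $o(1)$.*

Three aspects of the result deserve comment.

- **Generalization far below the GD threshold.** The threshold for GD requires of order $1/(d\,\mathrm{SNR}^4)$ samples. Here the dependence on the SNR is polylogarithmic, and a weaker signal costs training time instead.
- **The fluctuations are responsible.** Label smoothing has the same expected update and fails. The flips act through the output layer, whose fluctuations erode the memorized noise.
- **Memorization is reversed.** The noise patches initially carry essentially the whole margin. Their share falls to one half at time $(\log18+o(1))\,t_*$, and later to $o(1)$.

The proof follows the discrete algorithm through the ReLU kinks and for about $t_*$ steps, which can be far longer than any fixed multiple of the usual $\eta^{-2}$ time scale. Its main ingredient is a stability estimate whose errors do not accumulate over this horizon.

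## 2 Problem Setup

**Data generating process.** We use the distribution of [3, 8].

**Definition 2.1.** Fix $\boldsymbol\mu\in\mathbb R^d\setminus\{0\}$ and let $\Pi$ be the projection onto $\boldsymbol\mu^\perp$. The label $y$ is uniform on $\{\pm1\}$. The input $\mathbf x=(\mathbf x^{(1)},\mathbf x^{(2)})$ consists, in random order, of $y\boldsymbol\mu$ and an independent vector $\boldsymbol\xi\sim\mathcal N(0,\sigma_p^2\Pi)$. We set $\mathrm{SNR}=\|\boldsymbol\mu\|/(\sigma_p\sqrt d)$.

**Neural network and loss function.** Let $\sigma(z)=\max\{z,0\}$, with $\sigma'(0)=1$. The network is
$$f(\mathbf x)=f_{\rm pat}(\mathbf x^{(1)})+f_{\rm pat}(\mathbf x^{(2)}),\qquad f_{\rm pat}(\mathbf u)=\sum_{j=\pm1}\sum_{r=1}^m j\,v_{j,r}\,\sigma(\langle\mathbf w_{j,r},\mathbf u\rangle).$$
Initially $v_{j,r}=v_0$, and the filters $\mathbf w_{j,r}\sim\mathcal N(0,\sigma_0^2I)$ are independent. The loss is $\ell(z)=\log(1+e^{-z})$, and $L_{\mathcal D}$ denotes the test classification error.

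The margin $f_i=y_if(\mathbf x_i)$ of a training example is the sum of its *noise margin* $y_if_{\rm pat}(\boldsymbol\xi_i)$ and the *signal margin* $S_{y_i}$, where $S_j=jf_{\rm pat}(j\boldsymbol\mu)$.

**Label noise GD for binary classification.** Fix $1\le B\le n$. Each iteration does the following.

1. Draw a uniform subset $\mathcal B\subset[n]$ of size $B$, and independent signs $\epsilon_i$ with $\mathbb P(\epsilon_i=-1)=p$.
2. Take a gradient step of size $\eta$, in both layers, on $B^{-1}\sum_{i\in\mathcal B}\ell(\epsilon_if_i)$.

The algorithm of [8] has $B=n$. *Label smoothing* is full-batch GD on the expectation of this loss, and *standard GD* is full-batch GD without flips. We write $\bar p=p(1-p)$ and $\lambda=\log\frac{1-p}{p}$. The expected loss is minimized when every $f_i=\lambda$.

## 3 Main results

Put $\kappa=(\sigma_p^2d)^{1/4}$ and introduce the normalized parameters
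$$s=\mathrm{SNR}^2,\qquad h=\eta\kappa^2/n,\qquad a_0=\kappa v_0,\qquad \omega=\kappa\sigma_0,\qquad L=\log(d/s).$$

**Assumption 3.1.** Fix $p\in(0,1/2)$ and $K\ge1$. For a sufficiently large constant $C=C(p,K)$:

1. The width and sample size satisfy $C\log n\le m\le n^{1/C}$ and $L\le n^{1/C}$, with $n\ge2$.
2. The SNR is low: $s\le n^{-C}$.
3. The output initialization satisfies $\sqrt n\le a_0\le n^K$.
4. The learning rate and filter initialization satisfy $h\ge n^Cd^{-1/2}$ and $n^Ch\le\omega\le n^{-C}\sqrt h$.

We comment on these conditions.

- The SNR is bounded below only through the logarithm $L$.
- Condition 3 places the initial fit in the regime of large output initialization studied in [15]. The output weights later shrink by a polynomial factor.
- Condition 4 lets us identify which ReLUs are active. It can be met whenever $d\ge n^{10C}$, by taking $h=n^C/\sqrt d$ and $\omega=n^{2C}/\sqrt d$. We call this the *reference tuning*.

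We begin with the negative result. Its horizon $T^*=(d/s)^{10}$ exceeds all times in the positive results.

**Theorem 3.2 (Three baselines stay at chance).** *Suppose that Assumption 3.1 holds and $s\le n^{-C}\omega$. Run standard GD on both layers, label smoothing on both layers, or label noise GD with the output layer frozen. In each case, with probability $1-O(1/n)$,*
$$|L_{\mathcal D}^{(t)}-1/2|\le1/n\qquad\text{for all }t\le T^*.$$

The extra condition holds whenever $s\le d^{-1/2}$. In particular, it holds below the GD threshold $n\|\boldsymbol\mu\|^4=\sigma_p^4d$.

**Theorem 3.3 (Label noise GD generalizes).** *There is a constant $C_1=C_1(p,K)$, independent of $C$, with the following property. Under Assumption 3.1, with probability $1-O(1/n)$, for all $t_*/n\le t\le t_*/m^{C_1}$:*

- *every training margin is $\lambda+O(1/n)$;*
- *both signal margins satisfy $S_j^{(t)}=\Theta(t/t_*)$;*
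- *the test error satisfies $L_{\mathcal D}^{(t)}\le\exp(-1/(n^3\omega^2))$.*

Under the reference tuning, the error bound is $\exp(-d/n^{4C+3})$.

For $u\ge0$, define $X(u)\in[0,1)$ by
$$(1-X)^5=(1-X/2)^2e^{-u},\qquad\text{equivalently}\qquad X'=\frac{(1-X)(2-X)}{8-3X},\quad X(0)=0.\tag{1}$$

**Theorem 3.4 (Exact learning curve).** *Suppose that Assumption 3.1 holds and $\mathrm{SNR}\ge n^{C/2}\omega$. There is a time $T_1=\Theta(L/(hma_0^2))$, much smaller than $t_*/n$, such that with probability $1-O(1/n)$, for all $T_1\le t\le t_*\log m$ and all $i,j$,*
$$S_j^{(t)}=\lambda X(t/t_*)+O(m^{-1/2}),\qquad y_if^{(t)}_{\rm pat}(\boldsymbol\xi_i)=\lambda\big(1-X(t/t_*)\big)+O(m^{-1/2}).$$
*The test error bound of Theorem 3.3 holds throughout $[t_*/n,\ t_*\log m]$.*

Under the reference tuning, this theorem requires $\|\boldsymbol\mu\|\ge n^{5C/2}\sigma_p$. With polylogarithmic $n$, Theorems 3.2 and 3.4 therefore both apply when $\mathrm{polylog}(d)\le\|\boldsymbol\mu\|/\sigma_p\le d^{1/4}$.

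**Comparison with the squared ReLU analysis [8].** Theorem 3.3 confirms, under Assumption 3.1, that the benefit of label noise reaches the ReLU network for which the proxy was designed. It also covers minibatches. The stopping time stated in [8] is linear in $1/\eta$, whereas the signal here grows on a time scale quadratic in $1/\eta$. Our dimension requirement is stronger than theirs, and our proofs do not use their theorems.

**Comparison with sharpness-aware minimization [4].** SAM also improves on SGD for ReLU networks in this model. Its guarantee assumes a signal of at least constant size up to logarithms, and each step uses two gradients. Theorem 3.3 uses one gradient per step and allows $\|\boldsymbol\mu\|/\sigma_p$ to be any inverse polynomial in $d$.

## 4 Proof Sketch

This section states the main lemmas, which are proved in the appendix. We use the following conventions.

- Constants $c>0$ and those in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $p,K$.
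- $\hat O(\cdot)$ also hides a factor $n^{O(1)}$, and $P$ denotes a factor $m^{O(1)}$ that may change between lines. Their exponents do not depend on $C$, which is chosen last.
- A quantity is *negligible*, written $\mathrm{negl}$, if it is $\hat O(n^{-C/2})$.

By Assumption 3.1, the quantities $s$, $\omega$, $h^{1/8}$, $h/\omega$, $\omega^2/h$ and $d^{-1/2}/h$ are negligible. Every fixed power of $mL$ is at most $n^{0.01}$.

### 4.1 Signal-noise decomposition

Define
$$a_{j,r}=\kappa v_{j,r},\quad \gamma_{j,r}=\frac{j\langle\mathbf w_{j,r},\boldsymbol\mu\rangle}{\kappa},\quad z_{j,r,i}=\frac{\langle\mathbf w_{j,r},\boldsymbol\xi_i\rangle}{\kappa},\quad \Xi_{ik}=\frac{\langle\boldsymbol\xi_i,\boldsymbol\xi_k\rangle}{\kappa^4}.$$
As in [3], write $\Pi\mathbf w_{j,r}=\Pi\mathbf w_{j,r}^{(0)}+\kappa^{-3}\sum_i\rho_{j,r,i}\boldsymbol\xi_i$, so that $z_{j,r}=z_{j,r}^{(0)}+\Xi\rho_{j,r}$. Set
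$$g_i=\frac nB\mathbb 1\{i\in\mathcal B\}\Big(\mathbb 1\{\epsilon_i=1\}-\frac1{1+e^{-f_i}}\Big),\qquad \bar g_i=1-p-\frac1{1+e^{-f_i}}.$$
Then $\vartheta=g-\bar g$ is a martingale difference, and one step of the algorithm is
$$\begin{aligned}
\rho_{j,r,i}&\leftarrow\rho_{j,r,i}+h\,jy_i\,a_{j,r}\,g_i\,\sigma'(z_{j,r,i}),\\
\gamma_{j,r}&\leftarrow\gamma_{j,r}+hs\,a_{j,r}\textstyle\sum_ig_i\,\sigma'(jy_i\gamma_{j,r}),\\
a_{j,r}&\leftarrow a_{j,r}+h\textstyle\sum_ijy_i\,g_i\,[\sigma(z_{j,r,i})+\sigma(jy_i\gamma_{j,r})].
\end{aligned}\tag{2}$$

Call the gate $(j,r,i)$ *open* if $z_{j,r,i}\ge0$. Let $\chi_{ri}=\mathbb 1\{z^{(0)}_{y_i,r,i}>0\}$ and $k_i=m^{-1}\sum_r\chi_{ri}$. We distinguish the *regular case* $s\ge n^C\omega^2$ from the *weak case* $s<n^C\omega^2$. In the weak case $s\le n^{-C}h$.

After a short initial period, training will maintain the following pattern.

> **(P)** The open gates are exactly those with $j=y_i$ and $\chi_{ri}=1$. All $\gamma_{j,r}$ are positive in the regular case, and at least $-n^{-C/2}h$ in the weak case.

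Let $\theta$ collect $a$, the open coordinates of $z$, and $\gamma$. When dealing with example $i$, we suppress the index $j=y_i$ and put
$$\varphi_{ri}=\chi_{ri}z_{ri}+\gamma_r,\qquad F_i(\theta)=\sum_ra_r\varphi_{ri},\qquad e_i=F_i-\lambda.$$
Each $F_i$ is a quadratic form. Let $J$ be the Jacobian of $F$. Under (P) and $\|\theta\|=\hat O(1)$, the update (2) becomes
$$\theta_{t+1}=\theta_t+hMJ_t^\top g_t+\mathrm{err}_t,\qquad f_i=F_i+\hat O(h).\tag{3}$$
The fixed matrix $M$ is the identity on $a$, the relevant principal submatrix of $\Xi$ on each filter's $z$-coordinates, and $sI$ on $\gamma$. In the regular case $\mathrm{err}_t=0$. In the weak case $\mathrm{err}_t=h^2\,\mathrm{negl}$, because the negative parts of $\gamma$ are at most $n^{-C/2}h$ and the entire $\gamma$-update is $\hat O(hs)$. We write $H=JMJ^\top$.

### 4.2 Proof sketch for Theorem 3.2

For each baseline, the accumulated force $Y_i=h\sum_tg_{i,t}$ stays bounded, since otherwise the memorized noise would overshoot the margin. The signal coefficients consequently move by only $\hat O(s)$. On a test point, they are overwhelmed by the response to fresh noise.

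### 4.3 Proof sketch for Theorems 3.3 and 3.4

**First stage.** Label noise GD begins by memorizing the noise.

**Lemma 4.1.** *With probability $1-O(1/n)$, at a time $T_1=\Theta(L/(hma_0^2))$:*

1. *Pattern (P) holds. The closed gates have $\rho=\hat O(\omega)$ and remain closed as long as $\max|\rho|\le n^{C/2}$.*
2. *We have $f_i=\lambda+\hat O(\sqrt h)$ and $a_{j,r}=a_0(1+O(n^{-4/5}))$. On open gates, $z_{ri}=\frac{\lambda}{mk_ia_0}(1+O(n^{-4/5}))$.*
3. *We have $cs/a_0\le\gamma_{j,r}^{(T_1)}-\gamma_{j,r}^{(0)}\le\hat O(s)$.*

**Second stage.** The margins now stay near $\lambda$, and the parameters drift in the slow time
$$\tau=\frac{n\bar p h^2}{2B}(t-T_1),\qquad\text{so that}\qquad 2sn\tau=(t-T_1)/t_*.$$
Fix a class, of size $N$. From here on, sums over $i$ in the slow dynamics run over this class. Define
$$V^a_r=\sum_i(\nu_i\varphi_{ri}-\chi_{ri}a_r),\qquad V^z_{ri}=\nu_ia_r-\varphi_{ri},\qquad V^\gamma_r=\sum_i(\nu_ia_r-\varphi_{ri}),\tag{4}$$
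where the multipliers $\nu=\nu(\theta)$ solve the linear system
$$\sum_r(\varphi_{ri}V^a_r+\chi_{ri}a_rV^z_{ri})=0\qquad\text{for all }i.\tag{5}$$
Equivalently, let $M_0=\mathrm{diag}(I,I,0)$ and $G=\sum_i\nabla^2F_i\,M_0\nabla F_i$. Then $V=J^\top\nu-G$ and $\nu=(JM_0J^\top)^{-1}JM_0G$.

The slow dynamics are $a'=V^a$, $z'=V^z$ and $\gamma'=sV^\gamma$. They show the mechanism. Fluctuations of the output layer produce the term $-\varphi_{ri}$, which erodes memorization. A persistent force $\nu_i>0$ restores the margin. Where the noise gate is closed, this force reaches the filter only through the signal:
$$\Big(\gamma_r-s\sum_i\chi_{ri}z_{ri}\Big)'=s\sum_{i:\chi_{ri}=0}(\nu_ia_r-\gamma_r).$$

The next lemma justifies these dynamics, for both classes jointly. It is a quantitative version, for quadratic $F$, of the drift identified in [2, 5, 10]. Put $Q=\lceil h^{-5/4}\rceil$, $\Delta=Qn\bar ph^2/(2B)$ and $\pi=H^{-1}e$.

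**Lemma 4.2 (Averaging).** *Consider a block of $Q$ steps starting with (P), $\|\theta\|=\hat O(1)$, $H\succeq cI$ and $\|\pi\|\le n^{K_1}\sqrt h$, where $K_1=K_1(p,K)$ is large enough. Let $\Phi$ be any coordinate of $\theta$. On the event of Lemma B.2, up to and including the first failure of (P), the displacement of $\theta$ and all partial sums $h\sum_t\Phi(\theta_t)g_{i,t}$ are $\hat O(\sqrt h)$. If (P) persists, the bound on $\pi$ holds again at the end of the block, and*
$$h\sum_t\Phi(\theta_t)g_{i,t}=\big[\Phi(\theta)\pi_i\big]_{\rm start}^{\rm end}+\Delta\big(\Phi(\theta)\nu_i-\Phi(M_0\nabla F_i)+\mathrm{negl}\big).\tag{6}$$

To solve the slow dynamics, divide $a,z,\gamma$ by $\sqrt{\lambda/m}$. In these *rescaled units*, (4) and (5) are unchanged and the margin constraint is $\sum_ra_r\varphi_{ri}=m$. Let $\bar k$ and $\beta$ be the class averages of $k_i$ and $1/k_i$.

We compare with a trajectory in which all filters share one output weight $A$ and one signal coefficient $U$. Start from $A(0)=a_0\sqrt{m/\lambda}$ and $U(0)=0$, and let
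$$\begin{gathered}
x=AU,\qquad D=\bar kA^4-\beta+(\beta-1)x,\qquad b=-\frac{ND}{A^4+N\beta},\qquad\Lambda=1-b,\\
A'=bA,\qquad U'=\frac{sN}{A}\big[(\beta-1)(1-x)-\beta b\big],\\
z_i^*=\frac{1-x}{k_iA},\qquad\nu_i^*=\frac1{A^2}\Big(\frac{\Lambda-x}{k_i}+x\Big).
\end{gathered}\tag{7}$$
Here $x$ is the signal's share of the margin.

**Lemma 4.3 (Reference trajectory).** *For $2sn\tau\le\log m$, we have $0\le x\le1-1/m$, $b\le0$, $A\ge1$ and $\Lambda=\Theta(\min\{N,A^4\})$. For $\tau\le n$, $U$ and $x$ are negligible. For $\tau\ge n$, $b$ is negligible and $A=\Theta(1)$. Moreover,*
$$x(\tau)=X\big((1+O(m^{-1/2}))\,2sn\tau\big)+\mathrm{negl}.$$

We measure deviations from this trajectory by
$$\alpha_r=a_r/A-1,\qquad\zeta_{ri}=\chi_{ri}A(z_{ri}-z_i^*),\qquad\upsilon_r=A(\gamma_r-U).$$
Let $R$ be the largest of their absolute values, and put $\delta=n^{-1/2}\log n$.

**Lemma 4.4 (Stability).** *There is a constant $C_0=C_0(p,K)$ with the following property. Let $\theta(\tau)$ be a Lipschitz curve on an initial interval of $\{2sn\tau\le\log m\}$, satisfying*
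$$a'=V^a+\mathrm{negl},\qquad z'=V^z+\mathrm{negl},\qquad\textstyle\sum_ra_r\varphi_{ri}=m+\mathrm{negl}.$$
*Suppose that $R(0)\le n^{-1/2}$, that $\gamma$ is negligible for $\tau\le n$, and that $R\le m^{-C_0}$ throughout. Then:*

1. *$\nu_i>0$ and $V_r^\gamma=\Theta(N(\Lambda-x)/A)$ for all $i,r$.*
2. *$\sup R\le P(n^{-1/4}+\sup\|\upsilon\|)$.*
3. *If also $\gamma'=s(V^\gamma+\mathrm{negl})$, then $\sup R\le Pn^{-1/4}$.*

Part 2 controls training while the signal is small, which gives Theorem 3.3. Part 3 continues until the signal has replaced the noise, which gives Theorem 3.4.

## 5 Conclusion and limitation

Label noise GD lets a two-layer ReLU network generalize far below the threshold for GD, and it removes memorization that has already occurred. Both the randomness of the labels and a trainable output layer are needed in our setting. The exchange of noise for signal follows an explicit curve with time constant $t_*$.

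**Limitations.** We require $d\ge n^{10C}$ with an unoptimized constant, and the learning rate is bounded below as well as above. The guarantees cover the stated time windows, and we do not analyze later times, when noise gates may close. In the weak case we prove generalization but not the full curve, because some signal coefficients must cross the ReLU kink during the second stage. Finally, the result for $\|\boldsymbol\mu\|\ll\sigma_p$ relies on the orthogonality of signal and noise in Definition 2.1.

# Appendix

## A Additional related works

**Label noise SGD.** The sharpness-reducing drift on the time scale $\eta^{-2}$ is due to [2, 5, 10]. So is the idea of computing it from the covariance of a local Ornstein–Uhlenbeck process, which we use in Lemma 4.2. Statistical benefits have been proved for diagonal linear networks [7, 10, 14] and matrix sensing [16], and the resulting delay in generalization is discussed in [12]. Gatmiry et al. [6] prove global convergence of the drift for certain smooth activations with fixed output weights. Zhang et al. [17] show that output-layer fluctuations shrink the first layer of a linear network. That effect is the erosion term in (4). Its conversion into signal learning through closed gates has no counterpart in a linear network.

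**Signal-noise data models.** Besides SAM [4], explicit per-example gradient regularization is known to favor the signal [13]. Lu et al. [11] show that oscillation at large learning rates creates an accumulated force on weak features of a squared ReLU network. The multipliers $\nu_i$ play a similar role here. The fully trained network of [15] differs from ours in having separate output weights for the two patches.

## B Preliminary Lemmas

Let $\ell_0$ equal $nha_0/(2B)$ for label noise GD, $ha_0/2$ for standard GD, and $(1/2-p)ha_0$ for label smoothing.

**Lemma B.1.** *With probability $1-O(1/n)$, the following hold for both classes and all indices.*

1. *We have $|N-n/2|\le\sqrt{n\log n}$. Both $\Xi$ and the Gram matrix of the vectors $\Pi\mathbf w^{(0)}_{j,r}/(\sigma_0\sqrt d)$ equal $I+\hat O(d^{-1/2})$.*
2. *We have $\omega/n^3\le|z^{(0)}_{j,r,i}|\le\omega\log n$ and $\mathrm{dist}(z^{(0)}_{j,r,i},\ell_0\mathbb Z)\ge\ell_0/n^3$.*
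3. *We have $|\gamma^{(0)}_{j,r}|\le\omega\sqrt s\log n$, and for each $j$ at least $m/4$ of these coefficients are positive.*
4. *We have $k_i\in[1/4,3/4]$, $\beta=2+O(m^{-1/2})$, and $|\sum_i(\chi_{ri}-k_i)k_i^{-l}|\le\delta N$ for $l=0,1,2$.*
5. *For $0\le x\le1-1/m$, put $u_{ri}=(1-x)\chi_{ri}/k_i+x$. For every $\mathbf q\in\mathbb R^m$,*
$$\frac1N\sum_i\Big(\sum_ru_{ri}q_r\Big)^2\ge\frac{\|\mathbf q\|^2}{8m^2}.\tag{8}$$

*Proof.* Items 1 and 3 follow from Hoeffding's inequality and Gaussian and chi-squared tail bounds.

Given the data, the vectors $z^{(0)}_{j,r}$ are independent with law $\mathcal N(0,\omega^2\Xi)$. By Pinsker's inequality, their joint law is within total variation distance $\hat O(d^{-1/2})$ of one with independent $\mathcal N(0,\omega^2)$ entries. We may therefore assume such independence. Since $\ell_0\le\omega$, each entry violates item 2 with probability $O(n^{-3})$, and a union bound applies.

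The $\chi_{ri}$ are now independent fair bits. Hoeffding's inequality gives the bound on $k_i$, and shows that the average of $|k_i-1/2|$ is $O(m^{-1/2})$. This bounds $\beta$.

Conditional on the $k_i$, the vectors $\chi_{\cdot i}$ are independent, with mean $k_i\mathbf 1$ and covariance $\frac{m}{m-1}k_i(1-k_i)(I-\mathbf 1\mathbf 1^\top/m)$. Entrywise Hoeffding bounds give the rest of item 4. Since $(1-k_i)/k_i\ge1/3$, they also give
$$\frac1N\sum_i\langle\chi_{\cdot i}/k_i-\mathbf 1,\mathbf q_\perp\rangle^2\ge\frac14\|\mathbf q_\perp\|^2\qquad\text{for all }\mathbf q_\perp\perp\mathbf 1.$$
Write $\mathbf q=\bar q\mathbf 1+\mathbf q_\perp$. Then $\sum_ru_{ri}q_r=m\bar q+(1-x)\langle\chi_{\cdot i}/k_i-\mathbf 1,\mathbf q_\perp\rangle$. Its mean square is at least
$$m^2\bar q^2+\frac{\|\mathbf q_\perp\|^2}{4m^2}-2\delta m^{3/2}|\bar q|\,\|\mathbf q_\perp\|,$$
which proves (8). ∎

**Lemma B.2.** *Consider at most $(nT^*)^{O(1)}$ martingale sums, each with increments bounded by deterministic numbers $c_t$. With probability $1-O(1/n)$, each sum has absolute value at most $n(\sum_tc_t^2)^{1/2}$.*

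*Proof.* Azuma's inequality bounds each failure probability by $2e^{-n^2/2}$, and $\log T^*=10L\ll n^2$. ∎

We apply this lemma to all martingales below, on all time intervals in $[0,T^*]$. Within an induction, their predictable coefficients are set to zero once the induction hypothesis fails. We work on the events of Lemmas B.1 and B.2 from now on.

**Lemma B.3.** *Suppose that $\max|\rho|=\hat O(1)$. For a fresh noise patch $\boldsymbol\xi$,*
$$f_{\rm pat}(\boldsymbol\xi)=\sum_{j,r}ja_{j,r}\sigma(Z_{j,r}),$$
*where $Z$ is a centered Gaussian vector with covariance $\omega^2(I+\mathrm{negl})$.*

*Proof.* Take $Z_{j,r}=\langle\mathbf w_{j,r},\boldsymbol\xi\rangle/\kappa$. The contribution of the initial filters has this covariance by Lemma B.1. The learned contribution $\kappa^{-4}\sum_i\rho_{j,r,i}\langle\boldsymbol\xi_i,\boldsymbol\xi\rangle$ has standard deviation $\hat O(d^{-1/2})=\omega\cdot\mathrm{negl}$. ∎

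## C Proof of Lemma 4.1

Let $q=hma_0^2$. Set
$$T_0=\lceil n\omega/(ha_0)\rceil,\qquad T_{1/2}=\lfloor c_1/q\rfloor,\qquad T_1=\lceil c_2L/q\rceil,$$
where the constant $c_1$ is small and $c_2$ is large. Then $T_0\ll T_{1/2}$.

**Size bounds.** We have $|\bar g_i|\le1$, and the martingale parts of (2) are $\hat O(\sqrt h)$ up to time $T_1$. By induction, for $t\le T_1$,
$$|\rho|=O\Big(\frac{L}{ma_0}\Big),\qquad|\gamma-\gamma^{(0)}|=\hat O(s),\qquad|a-a_0|=O\Big(\frac{nL^2}{m^2a_0^3}\Big)\le n^{-0.9}a_0.\tag{9}$$
In particular $z=z^{(0)}+\rho+\hat O(d^{-1/2})$. For $t\le T_{1/2}$, the same argument gives $|\rho|\le3c_1/(ma_0)$. Hence $|f_i|\le\lambda/2$ and $\bar g_i\ge c$ during that period.

**The gates.** For $t\le T_0$, the bound $|g_i|\le n$ shows that $z$, $\gamma$ and $f_i$ are $\hat O(\omega)$, and that $a=a_0+\hat O(\omega^2)$. Therefore
$$g_i=\frac n{2B}\mathbb 1\{i\in\mathcal B\}\epsilon_i+\hat O(\omega),\qquad\rho_{j,r,i}\in\ell_0\mathbb Z+\hat O(\omega^2).$$
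Since $\omega^2/h$ is negligible, Lemma B.1 gives $|z^{(0)}+\rho|\ge\ell_0/(2n^3)$ throughout this period.

A gate that is closed at some time $t\le T_0$ thus has $z^{(0)}+\rho\le-\ell_0/(2n^3)$. Its coefficient $\rho$ stops moving, and the cross term $(\Xi-I)\rho$ is too small to reopen it while $\max|\rho|\le n^{C/2}$.

If a gate with $j\ne y_i$ stayed open through $T_0$, it would have $\rho\le-cn\omega+\hat O(\sqrt{h\omega})$. This contradicts $z^{(0)}\le\omega\log n$, so all such gates close.

If $j=y_i$ and $\chi_{ri}=1$, then for $t\le T_{1/2}$, as long as the gate has been open,
$$\rho^{(t)}\ge cha_0t-\hat O(h\sqrt t)\ge-\hat O(h).$$
Because $z^{(0)}\ge\omega/n^3$, this gate stays open.

At least one whole class contributes to each update of $\gamma_{j,r}$, whatever its sign. Thus at time $T_{1/2}$,
$$\rho_{ri}\ge\frac{c}{ma_0}\ \text{ on open gates},\qquad\gamma_{j,r}-\gamma^{(0)}_{j,r}\ge\frac{csn}{ma_0}.\tag{10}$$
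We have $|\gamma^{(0)}|=s\cdot\mathrm{negl}$ in the regular case, and $|\gamma^{(0)}|\le n^{-C}h$ in the weak case. So (P) holds at $T_{1/2}$.

**Convergence of the margins.** On $[T_{1/2},T_1]$ we prove by induction that $|f_i-\lambda|\le2\lambda$ and $\bar g_i\ge-n^{-0.85}$. Under this hypothesis, the quantities in (10) lose at most a fraction $O(Ln^{-0.85})$ of their lower bounds. Hence (P) and (3) remain valid, and
$$e_{t+1}=e_t+hH_tg_t+\hat O(h^2).$$
Entries of $H$ between different classes vanish. Within a class,
$$H_{ik}=\sum_r\big(\Xi_{ik}\chi_{ri}\chi_{rk}a_r^2+\varphi_{ri}\varphi_{rk}+sa_r^2\big).$$
By (9), $hH$ differs from $\mathrm{diag}(qk_i)$ by a matrix with absolute row sums $O(qn^{-0.9})$. By the mean value theorem, $\bar g_i=-c_{i,t}e_i+\hat O(h)$ with $c\le c_{i,t}\le1/4$.

Subtract from $e$ the martingale $\sum hH_t\vartheta_t$ started at $T_{1/2}$, which is $\hat O(\sqrt h)$. The result $\tilde e$ satisfies
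$$\tilde e_{i,t+1}=(1-qk_ic_{i,t})\tilde e_{i,t}+O(qn^{-0.9}\|\tilde e_t\|_\infty)+\hat O(h^{3/2}).$$
It follows that
$$\|\tilde e_t\|_\infty\le\tfrac32\lambda\exp\big(-cq(t-T_{1/2})\big)+\hat O(\sqrt h).$$
Since $\tilde e_i$ starts negative, it also follows that $\tilde e_{i,t}\le O(n^{-0.9})$. This closes the induction, and gives $e=\hat O(\sqrt h)$ at $T_1$.

Finally, with $Y_i=h\sum_{t<T_1}g_{i,t}$, every open gate has $z_{ri}=a_0Y_i+O(n^{-0.9}L/(ma_0))$. Substitution into $F_i=\lambda+\hat O(\sqrt h)$ proves item 2. Item 3 follows from (9) and the persistence of (10). ∎

## D The Three Baselines Fail to Generalize with Low SNR

*Proof of Theorem 3.2.* We first show that each baseline satisfies, for $t\le T^*$,
$$a_{j,r}\in[a_0/2,2a_0],\qquad|\rho|=\hat O(1),\qquad|\gamma-\gamma^{(0)}|=\hat O(s).\tag{11}$$
Appendix C applies up to $T_{1/2}$ to all three, with the appropriate $\ell_0$. So the closed gates stay closed while (11) holds. Write $Y_i(t)=h\sum_{t'<t}g_{i,t'}$.

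**Standard GD.** Here $0<g_i\le e^{-f_i}$, so the open coefficients $\rho$ increase. While (11) holds, $f_i\ge a_0^2Y_i/4-1$. Once $Y_i\ge4(1+\log T^*)/a_0^2$, its remaining increments sum to at most $h$. Hence $Y_i=O(L/a_0^2)$. By (2), $|\rho|=O(L/a_0)$, $|\gamma-\gamma^{(0)}|=\hat O(s)$ and $|a-a_0|=O(nL^2/a_0^3)$. This maintains (11).

**Label smoothing.** All of Appendix C applies, with $\vartheta=0$. After $T_1$, while the parameters remain negligibly far from their values at $T_1$, one step changes $f_i$ by
$$qk_ig_i+O(qn^{-4/5}\|g\|_\infty).$$
Indeed, every update in (2) is proportional to $g$, the noise terms obey the row-sum bound of Appendix C, and the signal terms are negligible multiples of $q\|g\|_\infty$. Thus $\max_i|f_i-\lambda|$ contracts by a factor $1-cq$ per step. It starts at $\hat O(\sqrt h)$, so the total further motion is $\hat O(\sqrt h)$, with an extra factor $s$ for $\gamma$. This proves (11).

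**Frozen output layer.** Now $\rho_{ri}=a_0Y_i$ on open gates. At $T_{1/2}$, each $mk_ia_0^2Y_i$ lies in $[2c',3\lambda/4]$ for some constant $c'>0$. Stop when one of them leaves $[c',2\lambda]$.

On an interval where $\gamma_{j,r}$ keeps a strict sign, its increment is $sa_0$ times the increment of $\sum_iY_i$ over one class. This is $\hat O(s)$. Each maximal such interval starts at time zero or with $|\gamma_{j,r}|=\hat O(hs)$. Hence (11) holds until the stopping time, and $f_i=mk_ia_0^2Y_i+\mathrm{negl}$.

The drift of $Y_i$ is at least $ch$ when $mk_ia_0^2Y_i\le3\lambda/4$, and at most $-ch$ when $mk_ia_0^2Y_i\ge3\lambda/2$. Its martingale part over $k$ steps is $\hat O(h\sqrt k)$. So in either region it moves at most $\hat O(h)$ against the drift, and the process is not stopped before $T^*$.

**Test error.** By (11), Lemma B.1 and $s\le n^{-C}\omega$, we have $\max_j|S_j|=a_0\omega\cdot\mathrm{negl}$. By Lemma B.3 and Pinsker's inequality, we may treat the $Z_{j,r}$ as independent $\mathcal N(0,\omega^2)$ variables at negligible cost.

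With probability $1-4^{-m}$, one of them is positive. Conditional on all signs and on the other coordinates, $f_{\rm pat}(\boldsymbol\xi)$ then has density $O(1/(a_0\omega))$. Hence $|f_{\rm pat}(\boldsymbol\xi)|>\max_j|S_j|$ except with probability $4^{-m}+\mathrm{negl}\le1/n$. On this event the prediction is determined by $\boldsymbol\xi$, which is independent of $y$. ∎

## E Label Noise GD Generalizes with Low SNR

### E.1 Proof of Lemma 4.2

Index the block by $t=0,\dots,Q$, and evaluate $J$, $H$ and $\nabla F_i$ at $t=0$ unless indicated otherwise. Put
$$Y_t=h\sum_{t'<t}g_{t'},\qquad\tilde Y_t=\pi_0+Y_t,\qquad\mathrm{rem}_t=\theta_t-\theta_0-MJ^\top Y_t.$$
Since $\nabla F_i$ is linear in $\theta$,
$$\mathrm{rem}_t=\sum_{t'<t}\Big(h\sum_ig_{i,t'}M\nabla^2F_i\,(\theta_{t'}-\theta_0)+\mathrm{err}_{t'}\Big).$$

**Confinement.** Suppose that the displacement has so far been at most $\varrho$, where $\sqrt h\le\varrho\le h^{0.45}$. Then $\bar g=\hat O(\varrho)$. Splitting $g=\bar g+\vartheta$ gives
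$$\mathrm{rem}_t=\hat O(hQ\varrho^2+h\sqrt Q\varrho+Qh^2)=\hat O(h^{-1/4}\varrho^2).$$
The logistic function has derivative $\bar p$ at $\lambda$. Expanding it and $F$ yields
$$g_t=-\bar pH\tilde Y_t+\vartheta_t+\hat O(h^{-1/4}\varrho^2).\tag{12}$$
Unrolling the recursion $\tilde Y_{t+1}=\tilde Y_t+hg_t$, and using $cI\preceq H\preceq\hat O(1)I$, gives
$$\tilde Y_t=(I-h\bar pH)^t\pi_0+h\sum_{t'<t}(I-h\bar pH)^{t-1-t'}\vartheta_{t'}+\hat O(h^{-1/4}\varrho^2).$$
By Lemma B.2, the middle term is $\hat O(\sqrt h)$, with an exponent independent of $K_1$.

Taking $\varrho=h^{0.45}$ shows inductively that the displacement is $\hat O(\sqrt h)$. We may then take $\varrho=\hat O(\sqrt h)$, so that $\mathrm{rem}_t$ and the error in (12) are $\hat O(h^{3/4})$. The bound on partial sums follows by writing $\Phi(\theta_t)=\Phi(\theta_0)+\Phi(\theta_t-\theta_0)$ and estimating the second part as for $\mathrm{rem}_t$.

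At $t=Q$ the first term above is exponentially small in $h^{-1/4}$, and $\pi_Q=\tilde Y_Q+\hat O(h^{3/4})$. This reproduces the bound on $\pi$.

**The second-order term.** Define
$$\mathcal Z=h\sum_{t<Q}\tilde Y_tg_t^\top,\qquad\mathcal C=h\bar p\sum_{t<Q}\tilde Y_t\tilde Y_t^\top.$$
The flips are independent, so the conditional second moment of $g_t$ is $(n/B)\bar pI+\hat O(h)$. Telescoping $\tilde Y_t\tilde Y_t^\top$ and applying Lemma B.2 gives
$$\mathcal Z+\mathcal Z^\top=-h^2\sum_tg_tg_t^\top+\hat O(h)=-2\Delta I+\hat O(h).$$
On the other hand, (12) and Lemma B.2 give $\mathcal Z=-\mathcal CH+\hat O(h^{7/8})$. Therefore
$$\mathcal CH+H\mathcal C=2\Delta I+\hat O(h^{7/8}).$$
The map $\mathcal C\mapsto\mathcal CH+H\mathcal C$ has a bounded inverse. Hence $\mathcal C=\Delta H^{-1}+\hat O(h^{7/8})$, and
$$h\sum_tY_tg_t^\top=\mathcal Z-\pi_0Y_Q^\top=-\Delta I+\hat O(h^{7/8}).$$
Note that $\hat O(h^{7/8})=\Delta\cdot\mathrm{negl}$ and $M=M_0+\mathrm{negl}$. Substitute $\theta_t=\theta_0+MJ^\top Y_t+\mathrm{rem}_t$ into the left side of (6). The remainder contributes $\hat O(h)$, so
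$$h\sum_t\Phi(\theta_t)g_{i,t}=\Phi(\theta_0)Y_{i,Q}-\Delta\,\Phi(M_0\nabla F_i)+\Delta\,\mathrm{negl}.\tag{13}$$

**The first-order term.** By linearity, (13) applies to each coordinate of $\nabla F_i(\theta)$. Thus
$$\theta_Q-\theta_0=M(J^\top Y_Q-\Delta G)+\Delta\,\mathrm{negl}.$$
Since $e_Q-e_0=J(\theta_Q-\theta_0)+\hat O(h)$, we obtain $Y_Q=\pi_Q-\pi_0+\Delta(\nu+\mathrm{negl})$. Inserting this into (13), and using $\Phi(\theta_0)\pi_Q=\Phi(\theta_Q)\pi_Q+\hat O(h)$, proves (6). ∎

### E.2 Proof of Lemma 4.3

Work up to the first time at which $x=1-1/m$. Differentiation gives
$$D'=(4\bar kA^4+(\beta-1)x)b+(\beta-1)AU'.$$
Initially $D>0$, and $D'>0$ whenever $D=0$. So $D\ge0$, which gives $b\le0$, $U'>0$, $x\ge0$ and $A^4\ge1/\bar k\ge1$. Also,
$$\Lambda=\frac{A^4+N\bar kA^4+N(\beta-1)x}{A^4+N\beta}=\Theta(\min\{N,A^4\}).$$
We have $U'=\hat O(s)$ and $D'\le-cD+\hat O(s)$. Hence $U$ and $x$ are negligible for $\tau\le n$, and $D$ and $b$ are negligible for $\tau\ge n$.

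In the latter range, $A=\Theta(1)$ and $U=\Psi(x)+\mathrm{negl}$, where
$$\Psi(x)=x\Big(\frac{\bar k}{\beta-(\beta-1)x}\Big)^{1/4},\qquad\Psi'=\Theta(1).$$
Thus $\tilde x=\Psi^{-1}(U)$ differs negligibly from $x$, and
$$\tilde x'=sN\left[\frac{(\beta-1)(1-\tilde x)}{1+\frac{(\beta-1)\tilde x}{4(\beta-(\beta-1)\tilde x)}}+\mathrm{negl}\right]=2sn\,(1+O(m^{-1/2}))\frac{(1-\tilde x)(2-\tilde x)}{8-3\tilde x}.\tag{14}$$
Separation of variables and (1) give the claimed formula. Finally, $1-X(u)\ge ce^{-u/5}$, so $x$ does not reach $1-1/m$ while $2sn\tau\le\log m$. ∎

### E.3 Proof of Lemma 4.4

Let $\theta^*$ be the reference point with $a_r=A$, $z_{ri}=z_i^*$ and $\gamma_r=U$. Then $A\varphi^*_{ri}=u_{ri}$, with $u_{ri}$ as in Lemma B.1, and $\sum_ru_{ri}=m$. Write $u_i=(1-x)/k_i+x$ for its value on open gates, and put
$$\psi_{ri}=A(\varphi_{ri}-\varphi_{ri}^*)=\zeta_{ri}+\upsilon_r.$$
The margin constraint reads
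$$\sum_r\big(u_{ri}\alpha_r+(1+\alpha_r)\psi_{ri}\big)=\mathrm{negl}.\tag{15}$$

Let $V^*$ denote (4) evaluated at $\theta^*$ with the multipliers $\nu^*$. Direct substitution of (7) shows that $V^{*z}_{ri}=(z_i^*)'+U'/k_i$, and that the averages over $r$ of $V_r^{*a}$ and $V_r^{*\gamma}$ are $A'$ and $U'/s$. The deviations from these averages are $\sum_i(\chi_{ri}-k_i)(\nu_i^*z_i^*-A)$ and $-\sum_i(\chi_{ri}-k_i)z_i^*$. By Lemma B.1 and $\Lambda=O(A^4)$,
$$V_r^{*a}=A'+O(\delta NA),\qquad V^{*z}_{ri}=(z_i^*)'+\mathrm{negl},\qquad V_r^{*\gamma}=U'/s+O(\delta N/A).\tag{16}$$

We repeatedly use one consequence of Lemma 4.3. At each time, either $x$ and $\upsilon$ are negligible, or $b$ is negligible and $A,\Lambda=\Theta(1)$. In particular, $bx$ and $b\upsilon$ are always negligible, and
$$A^2\nu_i^*=\Lambda u_i+\mathrm{negl},\qquad\Lambda\le A^2\nu_i^*\le4\Lambda.$$
The exponents of the factors $P$ below do not depend on $C_0$, which is chosen after them.

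**Step 1: the multipliers.** Write $V_r^a=A(b+o_r)$, and put $\hat u_i=(u_{ri}+\psi_{ri})_r$ and $\hat k_i=m^{-1}\sum_r\chi_{ri}(1+\alpha_r)^2$. Equations (5) and (4), together with (16), give
$$A^2(\nu_i-\nu_i^*)=-\frac{\langle\hat u_i,o\rangle}{m\hat k_i}+O(R\Lambda),\qquad o_r=A^{-2}\sum_i(\nu_i-\nu_i^*)\hat u_{ri}+O((R+\delta)N).$$
Eliminating $\nu$, we find that every entry of
$$\Big(I+A^{-4}\sum_i\frac{\hat u_i\hat u_i^\top}{m\hat k_i}\Big)o$$
is $O((R+\delta)N)$. By (8) and $R\le m^{-C_0}$, the smallest eigenvalue of this matrix is at least $1+N/(PA^4)$, and hence at least $N/(P\Lambda)$. So $\|o\|\le P(R+\delta)\Lambda$, and
$$A^2|\nu_i-\nu_i^*|\le P(R+\delta)\Lambda,\qquad|V_r^\gamma-V_r^{*\gamma}|\le P(R+\delta)N\Lambda/A.\tag{17}$$
Since $U'/s=\Theta(N(\Lambda-x)/A)$ and $\Lambda-x\ge\Lambda/m$, part 1 follows for large $C_0$.

**Step 2: uniform control of the noise coordinates.** On an open gate,
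$$\zeta_{ri}'=-\Lambda\zeta_{ri}+A^2(\nu_i-\nu_i^*)+A^2\nu_i\alpha_r-\upsilon_r+\mathrm{negl}.$$
The second term cancels in the difference between two open gates of the same example. That difference is damped at rate $\Lambda$, with forcing $O(\Lambda(\|\alpha\|+\|\upsilon\|))+\mathrm{negl}$. Moreover, (15) bounds a weighted average of these $\zeta_{ri}$ by $O(\|\alpha\|+\|\upsilon\|)+\mathrm{negl}$. Therefore, on every initial time interval,
$$\sup R=O\big(n^{-1/2}+\sup\|\alpha\|+\sup\|\upsilon\|\big).\tag{18}$$

**Step 3: the initial decay of the output layer.** While $A^4\ge N^{3/2}$, both $a_r'/a_r$ and $b$ equal $-N\bar k+O(\delta N+N^2/A^4)$. Hence
$$|d\log(a_r/A)|=O(\delta+N/A^4)\,|d\log A|.$$
Integration and (18) give $R\le Pn^{-1/2}$ during this period. At its end, the energy
$$E=\frac1N\big(\|\zeta\|^2+A^4\|\alpha\|^2\big)=\frac{A^2}{N}\big(\|z-z^*\|^2+\|a-A\mathbf 1\|^2\big)$$
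is at most $Pn^{-1/2}$. From then on, $A^4=O(\sqrt N\Lambda)$, and so $\delta^2A^4\le P\Lambda n^{-1/2}$.

**Step 4: an energy inequality.** Define
$$W=\frac AN\langle\upsilon,V^\gamma-V^{*\gamma}\rangle,\qquad\mathcal I=\frac1N\sum_{r,i}\chi_{ri}(\psi_{ri}-u_i\alpha_r)^2.$$
Differentiate $E$ using (4) and (16). In $\frac12E'+W$, the multipliers $\nu_i$ and $\nu_i^*$ have respective coefficients
$$\frac{A^2}N\Big(\sum_r\alpha_r\psi_{ri}\pm\big(F_i(\theta)-F_i(\theta^*)\big)\Big).$$
The difference of margins is negligible, so
$$\begin{aligned}
\tfrac12E'+W={}&bE+\frac1N\sum_{r,i}\Big[-\psi_{ri}^2-\chi_{ri}A^4\alpha_r^2+A^2(\nu_i+\nu_i^*)\alpha_r\psi_{ri}\Big]\\
&+O(\delta A^4\sqrt m\,\|\alpha\|)+\mathrm{negl}.
\end{aligned}$$
By (17), replacing $\nu_i$ by $\nu_i^*$ costs at most $P(R+\delta)\Lambda(\mathcal I+\|\alpha\|^2+\|\upsilon\|^2)$.

After this replacement, a closed gate contributes at most $O(|\alpha_r\upsilon_r|)+\mathrm{negl}$ to the sum. An open gate, together with its term $b\zeta_{ri}^2$ from $bE$, contributes
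$$-\Lambda(\psi_{ri}-u_i\alpha_r)^2+(\Lambda u_i^2-A^4)\alpha_r^2+\mathrm{negl}.$$
Each filter has at least $N/5$ closed gates in its class. So (16) gives
$$\begin{aligned}
\sum_i\chi_{ri}(\Lambda u_i^2-A^4)&=A^3V_r^{*a}-x\sum_i(1-\chi_{ri})A^2\nu_i^*+\mathrm{negl}\\
&\le bA^4-\frac{xN}5+O(\delta NA^4).
\end{aligned}$$
Combining these estimates,
$$\begin{aligned}
\tfrac12E'+W\le{}&-\Lambda\mathcal I-\Big(\frac x5+\frac{2|b|A^4}N\Big)\|\alpha\|^2+O(\|\alpha\|\|\upsilon\|)+P\delta A^4\|\alpha\|\\
&+P(R+\delta)\Lambda(\mathcal I+\|\alpha\|^2+\|\upsilon\|^2)+\mathrm{negl}.
\end{aligned}\tag{19}$$

When $x$ and $b$ are small, the damping of $\alpha$ comes from the margin constraint. Rewrite (15) as
$$2\sum_ru_{ri}\alpha_r=-\sum_r(\psi_{ri}-u_{ri}\alpha_r)-\sum_r\alpha_r\psi_{ri}+\mathrm{negl}.$$
On closed gates, $\psi_{ri}-u_{ri}\alpha_r=\upsilon_r-x\alpha_r$. Square, average over $i$, apply (8), and absorb the term $O(mR^2\|\alpha\|^2)$. This yields
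$$\|\alpha\|^2\le O(m^3)\big(\mathcal I+x\|\alpha\|^2+\|\upsilon\|^2\big)+\mathrm{negl}.$$
Also $\Lambda+|b|A^4/N\ge cA^4$. Therefore the first two terms on the right of (19) are together at most
$$-c\big[\Lambda\mathcal I+(x+A^4m^{-3})\|\alpha\|^2\big]+O(\|\upsilon\|^2)+\mathrm{negl}.$$
For large $C_0$, this absorbs the second line of (19), up to $O(\|\upsilon\|^2)+\mathrm{negl}$. Apply Young's inequality to the two remaining terms, and use $\Lambda E=O(\Lambda\mathcal I+A^4\|\alpha\|^2+\|\upsilon\|^2)+\mathrm{negl}$. After the period of Step 3, we obtain
$$\tfrac12E'+W\le-\frac{c\Lambda}{m^3}E+O\Big(\frac{\|\upsilon\|^2}{x+m^{-3}}\Big)+P\Lambda n^{-1/2}.\tag{20}$$

**Step 5: proof of part 2.** Let $\bar R=\sup R$ and $\bar\upsilon=\sup\|\upsilon\|$. By (17), $|W|\le P(R+\delta)\|\upsilon\|+\mathrm{negl}$. Thus (20) implies
$$\sup E\le P(n^{-1/2}+\bar\upsilon^2+\bar R\bar\upsilon),$$
where the supremum on the left is over times after Step 3. Equations (15) and (8) give $\|\alpha\|^2\le P(E+\|\upsilon\|^2)+\mathrm{negl}$. With Step 3 and (18), it follows that
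$$\bar R^2\le P(n^{-1/2}+\bar\upsilon^2+\bar R\bar\upsilon).$$
This proves part 2.

**Step 6: proof of part 3.** For $\tau\ge n$, let
$$\mathcal L=\|\gamma-U\mathbf 1\|^2+s\big(\|z-z^*\|^2+\|a-A\mathbf 1\|^2\big)=A^{-2}(\|\upsilon\|^2+sNE).$$
It is negligible at $\tau=n$. The equation for $\gamma'$, (16) and (20) give
$$\tfrac12\mathcal L'=\frac{sN}{A^2}\Big(W+\tfrac12E'+O(\delta\sqrt m\,\|\upsilon\|)+\mathrm{negl}\Big)\le O(sN)\Big(\frac{\mathcal L}{x+m^{-3}}+Pn^{-1/2}\Big).$$
By (14),
$$\int\frac{sN\,d\tau}{x+m^{-3}}=O\Big(\int_0^{1-1/(2m)}\frac{dx}{(x+m^{-3})(1-x)}\Big)=O(\log m).$$
Grönwall's inequality therefore loses only a factor $P$, and $\mathcal L\le Pn^{-1/2}$. Hence $\|\upsilon\|\le Pn^{-1/4}$, and part 3 follows from part 2. ∎

### E.4 Proofs of Theorems 3.3 and 3.4

Divide the time after $T_1$ into blocks of $Q$ steps. At block endpoints set $\bar\theta=\theta-MJ^\top\pi$, and interpolate linearly in $\tau$. We prove by induction over blocks that (P) and the hypotheses of Lemma 4.2 hold, and that the rescaled curve $\bar\theta$ has $R\le m^{-C_0}/2$ for both classes.

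The induction runs to $t_*/m^{C_1}$ for Theorem 3.3, and to $t_*\log m$ for Theorem 3.4. Both times are below $T^*$. Lemma 4.1 supplies the base case, including $R(0)\le n^{-1/2}$. Coefficients are in rescaled units below, except in statements about (P), $H$ and $\rho$.

**Extending by one block.** The bound on $R$ gives $\|\theta\|=\hat O(1)$ and $H\succeq cI$. It also gives $z_{ri}\ge1/(2mA)$ on open gates, so a displacement of $\hat O(\sqrt h)$ cannot close them. The open $z$ and the closed $\rho$ are $\hat O(1)$. Hence all $\rho$ are $\hat O(1)$, and the closed gates stay closed.

While a signal coefficient keeps its sign, it moves by $\hat O(s\sqrt h)$ within the block. The bounds on $\gamma$ established below for earlier blocks then show that (P) persists.

Applying (6) to the coordinates of $\nabla F_i$, we see that $\bar\theta$ changes over the block by
$$\Delta\,M(V+\mathrm{negl})+\sum_t\mathrm{err}_t.$$
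The field $V$ is $\hat O(1)$-Lipschitz here, and $\bar\theta-\theta=\hat O(\sqrt h)$. So $\bar\theta$ satisfies the equations of Lemma 4.4, with $R\le m^{-C_0}$ on the extended interval. In the regular case $\mathrm{err}_t=0$, and it also satisfies $\gamma'=s(V^\gamma+\mathrm{negl})$.

**The signal coefficients.** Apply (6) with $\Phi=a_{j,r}$ to the exact update (2). On a time interval where $\gamma_{j,r}$ keeps a strict sign, the boundary terms telescope. Its increment is, up to $\hat O(s\sqrt h)$,
$$s\int(V_r^\gamma+\mathrm{negl})\,d\tau\quad\text{if }\gamma_{j,r}>0,\qquad s\int\Big(a_{j,r}\sum_{i:y_i=-j}\nu_i+\mathrm{negl}\Big)d\tau\quad\text{if }\gamma_{j,r}<0.$$
By Lemma 4.4(1) and (17), both integrands are positive. Each maximal such interval starts at $T_1$ or with $|\gamma_{j,r}|=\hat O(hs)$. Moreover, $\int_0^\tau\Lambda/A\le1+\tau$. We conclude that
$$\min\{\gamma_{j,r}^{(T_1)},0\}-\hat O(s\sqrt h)\le\gamma_{j,r}\le|\gamma_{j,r}^{(T_1)}|+O(sN(1+\tau)).\tag{21}$$

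By Lemma 4.1(3), every initially positive coefficient also stays above half its value at $T_1$. In the regular case this holds for every coefficient. For $\tau\ge2n$, as long as $x\le1/2$, these coefficients satisfy
$$\gamma_{j,r}\ge csN\tau.\tag{22}$$
These bounds leave the slack needed for (P) in the next block, and show that $\gamma$ is negligible for $\tau\le n$.

**Closing the induction.** For Theorem 3.3, we have $sn\tau=O(m^{-C_1})$. Equations (7) and (21) give $x\le1/2$ and $\|\upsilon\|=O(m^{1/2-C_1})$. Lemma 4.4(2) then gives $R\le m^{-C_0}/2$, once $C_1$ and then $C$ are large.

Theorem 3.4 concerns the regular case. There Lemma 4.4(3) gives $R\le Pn^{-1/4}\le m^{-C_0}/2$.

**Margins.** Throughout, $f_i=\lambda+\hat O(\sqrt h)$ and
$$S_j=\frac\lambda m\sum_ra_{j,r}\gamma_{j,r}+\mathrm{negl}.$$
The ratio $T_1/t_*$ is negligible, and $t\ge t_*/n$ implies $\tau\ge2n$ and $a_{j,r}=\Theta(1)$. At least $m/4$ coefficients in each class satisfy (22). Together with (21), this gives $S_j=\Theta(t/t_*)$ on the window of Theorem 3.3.

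In the setting of Theorem 3.4, $S_j=\lambda x+O(Pn^{-1/4})$. Since $uX'(u)$ is bounded, Lemma 4.3 gives $S_j=\lambda X(t/t_*)+O(m^{-1/2})$. The noise margin is $f_i-S_{y_i}$, which gives the second formula. Lemma 4.3 also gives $x\ge cm^{-C_1}$ for $t\ge t_*/m^{C_1}$. Thus $S_j\ge c/n$ at every time $t\ge t_*/n$ covered by either theorem.

**Test error.** At these times the output weights, before rescaling, are $O(m^{-1/2})$. By Lemma B.3, $|f_{\rm pat}(\boldsymbol\xi)|=O(\sqrt m)\max_{j,r}|Z_{j,r}|$. A test point can be misclassified only if this is at least $c/n$. A Gaussian union bound gives
$$L_{\mathcal D}\le4m\exp\Big(-\frac{c}{n^2m\omega^2}\Big)\le\exp\Big(-\frac1{n^3\omega^2}\Big).$$
This completes the proofs of Theorems 3.3 and 3.4. ∎
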